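# THE LAW OF THE ITERATED LOGARITHM FOR ASSOCIATED SAMPLES: PARTIAL SUMS AND EMPIRICAL DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that the partial sums of a strictly stationary associated sequence are almost surely $O(\sqrt{n\log\log n})$ if and only if the variables are centered, square integrable and have summable covariances. In that case Strassen's almost sure invariance principle holds, with no further moment condition and no decay rate. We then consider a strictly stationary associated sequence $X_n$ with continuous distribution function $F$ and $\mathrm{Cov}(F(X_1),F(X_{n+1}))=O(n^{-a})$. If $a>2$, the histogram estimator of the distribution function of $(X_1,X_{k+1})$ obeys an exact uniform law of the iterated logarithm for each fixed $k\ge0$. It therefore converges at precisely the rate of independent samples. An example shows that this can fail for $a=2$. Improved strong rates for estimating the covariance function of the limit empirical process follow for $a>2$.

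**Keywords:** association, law of the iterated logarithm, strong invariance principle, empirical process, convex order.

**AMS Subject Classification:** 60F15, 60F17, 62G20, 62G30.

## 1. Introduction, definitions and assumptions

Following Esary, Proschan and Walkup [11], random variables $X_n$, $n\ge1$, are called associated when
$$\mathrm{Cov}\big(f(X_1,\dots,X_m),g(X_1,\dots,X_m)\big)\ge0$$
for all $m$ and all bounded, measurable, coordinatewise nondecreasing $f$ and $g$. The property is preserved by passing to nondecreasing functions of the variables, by changing all signs, and by adjoining independent variables.

Suppose that the sequence is strictly stationary with distribution function $F$. Write $F_k$ for the distribution function of $(X_1,X_{k+1})$ and $\varphi_k(s,t)=F_k(s,t)-F(s)F(t)$. The limiting covariance function of the empirical process is
$$\Gamma(s,t)=\varphi_0(s,t)+\sum_{k=1}^\infty\big(\varphi_k(s,t)+\varphi_k(t,s)\big).$$
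Henriques and Oliveira [13] studied the estimators
$$\widehat F_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}I(X_i\le s,\,X_{i+k}\le t),\qquad \widehat\varphi_{k,n}(s,t)=\widehat F_{k,n}(s,t)-\widehat F_n(s)\widehat F_n(t),$$
$$\widehat\Gamma_n(s,t)=\widehat\varphi_{0,n}(s,t)+\sum_{k=1}^{a_n}\big(\widehat\varphi_{k,n}(s,t)+\widehat\varphi_{k,n}(t,s)\big),$$
where $\widehat F_n(s)=\widehat F_{0,n}(s,s)$ is the empirical distribution function. Their benchmark is the rate $\sqrt{\log\log n/n}$ of independent samples (Chung [5]), which their bounds approach but do not reach. We ask when this rate is attained.

For fixed $(s,t)$ this is a question about the partial sums $S_n=Y_1+\dots+Y_n$ of an associated sequence, so we treat those first. The following assumptions will be used.

**(N)** $Y_n$, $n\ge1$, is strictly stationary and associated, $\mathrm EY_1=0$, $\mathrm EY_1^2<\infty$, and
$$\sigma^2=\mathrm EY_1^2+2\sum_{k\ge1}\mathrm{Cov}(Y_1,Y_{k+1})<\infty.$$

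**(S)** $X_n$, $n\ge1$, is strictly stationary and associated, and $F$ is continuous. We put $U_n=F(X_n)$.

**(P)** $\mathrm{Cov}(U_1,U_{n+1})=O(n^{-a})$ for some $a>2$.

**(G)** $\mathrm{Cov}(U_1,U_{n+1})=O(e^{-c_0n})$ for some $c_0>0$.

If $X_1$ is square integrable with density bounded by $B_0$, then $\mathrm{Cov}(U_1,U_{n+1})\le B_0^2\,\mathrm{Cov}(X_1,X_{n+1})$. Thus (P) and (G) follow from the same bounds on the covariances of the $X_n$.

Condition (N) gives the central limit theorem (Newman [16]) and the weak invariance principle (Newman and Wright [17]). Laws of the iterated logarithm under association were proved by Dabrowski [6], Dabrowski and Dehling [7] and Li and Wang [14], and strong invariance principles by Yu [23] and Shashkin [19]. To our knowledge, all such results need more than (N): a decay rate for the covariances, higher moments, or both. Under negative association, by contrast, finite variance is known to suffice (Shao and Su [18]).

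For the estimators, [13] assumes a bounded density. With covariances of order $n^{-a}$, $a>3$, it obtains uniform almost sure rates $n^{-\gamma}$, where $\gamma<\frac12-\frac3{a+3}$ for $\widehat F_{k,n}$ and $\gamma<\frac12-\frac{21a-18}{2a(2a+9)}$ for $\widehat\Gamma_n$. With geometric decay it allows any $\gamma<\frac12$. For comparison, weak convergence of the empirical process was proved for $a>4$ by Louhichi [15], and for $a>(5+\sqrt{17})/4$, under an additional stochastic monotonicity assumption, by Demichev [9].

We show that (N) alone implies Strassen's invariance principle, and that (N) is necessary for the law of the iterated logarithm. The theorems of Hartman and Wintner [12] and Strassen [20, 22] thus extend in full to stationary associated sequences. Under (S) and (P) we then find the exact uniform law of the iterated logarithm for $\widehat F_{k,n}$, and we show that the exponent 2 cannot be included in (P). For $\widehat\Gamma_n$ we obtain every $\gamma<\frac12-\frac1a$; this last rate is not claimed to be optimal.

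The proofs start from the known fact that an associated sum dominates its independent version in convex order (Denuit, Dhaene and Ribas [10]), with a gap measured by the difference of the variances (Boutsikas and Vaggelatou [4]). We collect the gaps at all dyadic scales into one integrable function, which takes over the role of the second moment in the independent case. We also borrow the truncation level of de Acosta [1] and the coupling methods of Berbee [2] and Berkes and Philipp [3].

Section 2 contains the inequalities that we need. Sections 3, 4 and 5 treat $S_n$, $\widehat F_{k,n}$ and $\widehat\Gamma_n$, in that order.

## 2. Auxiliary results

Put
$$\mathrm{LL}(n)=\log\log\max(n,16),\qquad \ell_r=\sqrt{2^r\log r},\qquad [x]_M=\max(-M,\min(x,M)).$$
A *dyadic* number is one of $1,2,4,\dots$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the sample size or on the lag $k$.

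For integrable variables, $A\preceq B$ means that $\mathrm EA=\mathrm EB$ and $\mathrm E(A-w)_+\le \mathrm E(B-w)_+$ for all $w$. This is the convex order. It is preserved by adding an independent variable, and it implies $\mathrm E|A|\le\mathrm E|B|$.

Besides Bernstein's inequality, we use the following results.

1. Under (N), $S_n/\sqrt n$ converges in law to $N(0,\sigma^2)$ [16].
2. Under (N), $\mathrm P(\max_{i\le n}|S_i|\ge x)\le2\,\mathrm P\big(|S_n|\ge x-\sqrt{2\mathrm ES_n^2}\big)$ [17, inequality (12)].
3. If $A\preceq B$, the two variables can be coupled so that $\mathrm E(B\mid A)=A$ [21].
4. Two joint laws on Polish spaces that share a marginal can be glued along it [3, Lemma A1].
5. If $\Sigma_n$ is a sum of $n$ independent copies of a bounded centered variable of variance $v>0$, then $\log \mathrm P(\Sigma_n>x_n\sqrt n)\sim-x_n^2/(2v)$ whenever $x_n\to\infty$ and $x_n=o(\sqrt n)$ (Cramér's theorem).

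The first lemma is standard; see [16, 10].

**Lemma 2.1.**

*a) Let $f,g,f_1,g_1$ be square integrable functions of an associated vector, with $f_1\pm f$ and $g_1\pm g$ nondecreasing. Then $|\mathrm{Cov}(f,g)|\le\mathrm{Cov}(f_1,g_1)$.*

*b) Let $A,B$ be integrable and associated, and let $B^*$ be a copy of $B$ independent of $A$. Then $A+B^*\preceq A+B$. If $\mathrm EB=0$, then also $A\preceq A+B$.*

**Proof:** For a), add $\mathrm{Cov}(f_1+f,g_1+g)\ge0$ to $\mathrm{Cov}(f_1-f,g_1-g)\ge0$, and repeat with $-f$ in place of $f$. For b), apply association inside
$$\mathrm E(A+B-w)_+=\int\mathrm P(A>u,\,B>w-u)\,du.$$
The last assertion follows from Jensen's inequality. ∎

In particular, for an integrable stationary associated sequence,
$$Z_1+\dots+Z_q\preceq S_{qb}\quad\text{if the $Z_i$ are independent copies of $S_b$.}\tag{1}$$
If the sequence is also centered and square integrable, put $v_n=\mathrm ES_n^2/n$, which increases to $\sigma^2\le\infty$. We write $T_r=S_{2^{r+1}}-S_{2^r}$.

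**Lemma 2.2.** *There is an absolute constant $C$ such that every centered, square integrable, stationary associated sequence satisfies*
$$\sum_{0\le r'<r\le R}2^{-(r+r')/2}\,\mathrm{Cov}(T_{r'},T_r)\le C\,v_{2^{R+2}}.$$

**Proof:** We count the occurrences of $c_k=\mathrm{Cov}(Y_1,Y_{k+1})$ in $\mathrm{Cov}(T_{r'},T_r)$. If $r'=r-1$, there are at most $k$, and none unless $k<2^{r+1}$. If $r'\le r-2$, there are at most $2^{r'}$, and none unless $2^{r-1}<k<2^{r+1}$. In both cases the total weight of $c_k$ is bounded by a geometric series. The left-hand side is therefore at most $C\sum_{1\le k<2^{R+1}}c_k\le Cv_{2^{R+2}}$. ∎

The next lemma replaces the moment inequalities of earlier proofs.

**Lemma 2.3.** *Under (N) there is an integrable function $g\ge0$ on $(0,\infty)$ such that, for all dyadic $b$ and all $y>0$,*
$$\frac yb\,\mathrm E(|S_b|-y)_+\le C\int_{y/2}^y g(w)\,dw+C\frac b{y^2}.$$

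**Proof:** If $A,B$ are square integrable with equal means and $f''$ is bounded and continuous, Taylor's formula gives
$$\mathrm Ef(B)-\mathrm Ef(A)=\int f''(w)\big(\mathrm E(B-w)_+-\mathrm E(A-w)_+\big)\,dw.\tag{2}$$
Put $g_0(w)=\mathrm E(Y_1-w)_+-(-w)_+$. For $l\ge1$, let $A_l,A_l^*$ be independent copies of $S_{2^{l-1}}$ and put
$$g_l(w)=2^{-l}\big(\mathrm E(S_{2^l}-w)_+-\mathrm E(A_l+A_l^*-w)_+\big).$$
These functions are nonnegative, by Jensen's inequality and (1). Taking $f(w)=w^2$ in (2) gives $2\int g_0=v_1$ and $2\int g_l=v_{2^l}-v_{2^{l-1}}$. Hence $g(w)=\sum_{l\ge0}(g_l(w)+g_l(-w))$ has integral $\sigma^2/2$ over $(0,\infty)$.

Fix a smooth, even, convex function $\Psi$ that vanishes on $[-\frac12,\frac12]$ and has slope 1 on $[1,\infty)$. Let $f=\Psi(\cdot/y)$. The function $h(u)=\mathrm Ef(u+A_l^*)-f(u)$ satisfies $|h''|\le\frac12\|f^{(4)}\|_\infty\mathrm EA_l^2$. Since $A_l$ is centered and $f(0)=0$,
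$$\mathrm Ef(A_l+A_l^*)-2\mathrm Ef(A_l)=\mathrm Eh(A_l)-h(0)\le\tfrac14\|f^{(4)}\|_\infty(\mathrm EA_l^2)^2\le C4^ly^{-4}.$$
By (2), the numbers $e_l=2^{-l}\mathrm Ef(S_{2^l})$ therefore satisfy
$$e_0=\int f''g_0,\qquad e_l\le e_{l-1}+\int f''g_l+C2^ly^{-4}.$$
Now $0\le f''\le Cy^{-2}$, and $f''$ vanishes outside $y/2\le|w|\le y$. Summing over $l$ yields
$$b^{-1}\mathrm Ef(S_b)\le Cy^{-2}\int_{y/2}^yg+Cby^{-4}.$$
The lemma follows because $(|u|-y)_+\le yf(u)$. ∎

For the rest of this section assume (S) and (P). Almost surely $I(X_i\le s)=I(U_i\le F(s))$ for all $i$ and $s$, so we may work with the uniform variables $U_i$.

For $s\in[0,2]$, $j\ge0$ and $u\in[0,1]$, define
$$s_j=2^{-j}\lfloor2^js\rfloor,\qquad\psi_{j,s}(u)=\min\big(1,2^j(s_j-u)_+\big),\qquad d_{j,s}=\psi_{j,s}-\psi_{j-1,s},$$
with $\psi_{-1,s}=0$. The function $d_{j,s}$ is determined by $s_j$. It takes values in $[0,1]$, is $2^j$-Lipschitz, and vanishes outside $[s_j-3\cdot2^{-j},s_j]$.

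Let $\mathcal F_{ij}$ be the family of functions $(d_{i,s}\otimes d_{j,t})(u,v)=d_{i,s}(u)d_{j,t}(v)$, indexed by $(s_i,t_j)$. It has at most $16\cdot2^{i+j}$ members. At most 16 of their supports contain a given point, so
$$\sum_{f\in\mathcal F_{ij}}|f(u,v)-f(u',v')|\le16\cdot2^{i\vee j}\big(|u-u'|+|v-v'|\big).\tag{3}$$

For a lag $k\ge0$ and an interval $J$ of positive integers, put
$$H_J(f)=\sum_{p\in J}\big(f(U_p,U_{p+k})-\mathrm Ef(U_p,U_{p+k})\big),\qquad\|H_J\|=\sup_{s,t\in[0,1]}|H_J(I_{[0,s]\times[0,t]})|.$$
We write $H_n=H_{[1,n]}$. Each $\psi_{j,s}$ is an average of indicators of half-lines, so $|H_J(f)|\le4\|H_J\|$ for $f\in\mathcal F_{ij}$.

For $m\ge1$ and $s\le1$ we have $\psi_{m,s}\le I_{[0,s]}\le\psi_{m,s+2^{1-m}}$, and the integrals of the two bounds differ by at most $2^{1-m}$. Expanding $\psi_{m,s}\otimes\psi_{m,t}$ gives, for $-1\le m_0\le m$,
$$\|H_J\|\le\max_{s,t}|H_J(\psi_{m_0,s}\otimes\psi_{m_0,t})|+\sum_{\substack{0\le i,j\le m\\ i\vee j>m_0}}\max_{f\in\mathcal F_{ij}}|H_J(f)|+4|J|2^{-m}.\tag{4}$$

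Part a) of the next lemma improves the exponent $1/3$ used in [13] for covariances of indicators. This improvement is due to Demichev [8]; we include a short proof of the form that we need.

**Lemma 2.4.** *Suppose (S) and (P) hold, and let $\varphi_n^*=\sup_{s,t}\varphi_n(s,t)$.*

*a) For each $\theta<\frac12$, $\varphi_n^*\le C_\theta\,\mathrm{Cov}^\theta(U_1,U_{n+1})$. Hence $\varphi_n^*=O(n^{-\alpha})$ for all $\alpha<a/2$.*

*b) There are $\tau_0\in(0,\frac18]$ and $C_1\ge1$ such that, for all $k,J,i,j$ and $f\in\mathcal F_{ij}$,*
$$\mathrm EH_J(f)^2\le C_1|J|2^{-4\tau_0(i+j)}.$$

**Proof:** a) Let $\rho=\mathrm{Cov}(U_1,U_{n+1})$. If $\rho=0$, then $\varphi_n=0$ by Hoeffding's identity, so suppose $\rho>0$. We claim that
$$\mathrm{Cov}\big(d_{i,s}(U_1),d_{j,t}(U_{n+1})\big)\le37\sqrt\rho.$$
If $2^{-i-j}\ge\sqrt\rho$, Lemma 2.1 a) gives the bound $2^{i+j}\rho\le\sqrt\rho$. Otherwise choose $h\ge3\cdot2^{-i}$ and $h'\ge3\cdot2^{-j}$ with $hh'=9\sqrt\rho$. Majorize the two functions by trapezoidal functions with Lipschitz constants $1/h,1/h'$ and integrals at most $2h,2h'$. The covariance is at most the expectation of the product of these majorants, and so at most $4hh'+\rho/(hh')\le37\sqrt\rho$.

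Summing over $i,j\le m$ gives $\varphi_n^*\le37(m+1)^2\sqrt\rho+4\cdot2^{-m}$. Now take $m=\lceil\log_2(1/\rho)\rceil$.

b) Fix $\alpha\in(1,a/2)$. For $f=d_{i,s}\otimes d_{j,t}$, use Lemma 2.1 a) with
$$f_1(u,v)=-(\psi_{i,s}+\psi_{i-1,s})(u)-(\psi_{j,t}+\psi_{j-1,t})(v).$$
The covariance of two summands of $H_J(f)$ at distance $m$ is then at most $4(2\varphi_m^*+\varphi_{m+k}^*+\varphi_{|m-k|}^*)$ in absolute value. It is also at most $\mathrm Ef^2\le3\cdot2^{-(i+j)/2}$. Since $\sum_{m\ge0}\min(\delta,(1+m)^{-\alpha})\le C\delta^{1-1/\alpha}$, we may take $\tau_0=(1-1/\alpha)/8$. ∎

In the following inequality the error due to dependence is not multiplied by the number of functions. This is what lets us reach every $a>2$.

**Lemma 2.5.** *Suppose (S) and (P) hold. Cut an interval $J$ into consecutive blocks $I$ of length $b$. Let $x>0$, $w\ge C_12^{-4\tau_0(i+j)}$ and $z=|J|w/x$. Then*
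$$\mathrm P\Big(\max_{f\in\mathcal F_{ij}}\Big|\sum_I[H_I(f)]_z\Big|>x\Big)\le C2^{i+j}\exp\Big(-\frac{cx^2}{|J|w}\Big)+C\,\frac{4^{i\vee j}|J|\,b^{1-a}}{x^2}.$$

**Proof:** Let $\zeta_{I,f}=[H_I(f)]_z-\mathrm E[H_I(f)]_z$. Since $(|u|-z)_+\le u^2/(4z)$, the centering changes the sum by at most $|J|w/(4z)=x/4$.

Call two blocks neighbours if $I\cup(I+k)$ and $I'\cup(I'+k)$ are at distance less than $b$. Each block has at most 12 neighbours, so the blocks split into 13 classes, none containing two neighbours. Fix a class and let $W_f=\sum_I\zeta_{I,f}$, summed over that class. It suffices to bound $\mathrm P(\max_f|W_f|>x/20)$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $[-\frac1{40},\frac1{40}]$ and to 1 outside $[-\frac1{20},\frac1{20}]$. The probability is at most $\sum_f\mathrm E\chi(W_f/x)$. Let $W_f^*$ be a sum of independent copies of the $\zeta_{I,f}$. As $xz=|J|w$, Bernstein's inequality bounds $\sum_f\mathrm E\chi(W_f^*/x)$ by the first term in the statement.

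By Fourier inversion of the smooth, compactly supported function $1-\chi$, it remains to prove that, for real $\theta$,
$$\sum_f\big|\mathrm Ee^{\mathrm i\theta W_f}-\mathrm Ee^{\mathrm i\theta W_f^*}\big|\le C\theta^24^{i\vee j}|J|\,b^{1-a}.\tag{5}$$
Separate the blocks one at a time. Each block $I$ contributes at most four sums of the form $\sum_f|\mathrm{Cov}(g_f,h_f)|$. Here $g_f$ is the sine or cosine of $\theta\sum_{I'<I}\zeta_{I',f}$, and $h_f$ is the sine or cosine of $\theta\zeta_{I,f}$.

Change the sign of $g_f$ where needed so that all these covariances are nonnegative. With independent symmetric signs $\epsilon_f$,
$$\sum_f\mathrm{Cov}(g_f,h_f)=\mathrm E_\epsilon\,\mathrm{Cov}\Big(\sum_f\epsilon_fg_f,\sum_f\epsilon_fh_f\Big).$$
By (3), both sums on the right are Lipschitz in each $U_p$ with constant $32|\theta|2^{i\vee j}$. The second depends on at most $2b$ variables, whose indices are at distance at least $b$ from those in the first. Lemma 2.1 a) and (P) bound the covariance by $C\theta^24^{i\vee j}b^{2-a}$. Summing over at most $|J|/b$ blocks gives (5). ∎

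**Lemma 2.6.** *Suppose (S) and (P) hold with $a\le3$, and let $0<\varepsilon<1$. There is $C_*$ such that, for all $k$, all dyadic $n$ and all $y\ge n^{1/2+\varepsilon}$,*
$$\mathrm P(\|H_n\|>y)\le C_*\,n^{4-a+\varepsilon}y^{-4}.$$

**Proof:** Put $\pi(n,y)=n^{-1}\mathrm P(\|H_n\|>y)$ and $\kappa=3-a+\varepsilon\ge\varepsilon$. We prove $\pi(n,y)\le C_*n^\kappa y^{-4}$ by induction on $n$. Since $\|H_n\|\le n$, we may assume $y<n$. Any bounded range of $n$ is then covered by enlarging $C_*$.

For large $n$, choose a dyadic $b\in(\frac12n^{1-\varepsilon/4},n^{1-\varepsilon/4}]$ and an integer $m$ with $8n/y\le2^m<16n/y$. Set
$$\delta=\frac{\varepsilon^2}{20},\qquad x=\frac y{2(m+1)^2},\qquad z=yn^{-\delta},\qquad w=\frac{xz}n.$$
Then $w\ge cn^{2\varepsilon-\delta}/\log^2n\ge C_1$, and $x^2/(nw)=x/z\ge cn^\delta/\log^2n$.

If every block of length $b$ has $\|H_I\|\le z/4$, the truncation in Lemma 2.5 has no effect. That lemma and (4) with $m_0=-1$ give
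$$\pi(n,y)\le\pi(b,z/4)+C(\log n)^2e^{-cn^\delta/\log^2n}+C(\log n)^6n^2b^{1-a}y^{-4}.$$
The last two terms add up to at most $C_2n^\kappa y^{-4}$, with $C_2$ independent of $C_*$.

For large $n$ we have $z/4\ge b^{1/2+\varepsilon}$, because $\delta<\varepsilon/8$. As $4\delta<\kappa\varepsilon/4$, the induction hypothesis gives
$$\pi(b,z/4)\le256\,C_*\,n^{\kappa-\kappa\varepsilon/4+4\delta}y^{-4}\le\tfrac12C_*n^\kappa y^{-4}.$$
The required size of $n$ does not depend on $C_*$, so taking $C_*\ge2C_2$ completes the induction. ∎

## 3. The law of the iterated logarithm for $S_n$

We first approximate a single sum by a Gaussian variable, with an error probability that is summable over the dyadic scales.

**Lemma 3.1.** *Under (N), each $S_{2^r}$, $r\ge8$, can be coupled with a variable $G_r\sim N(0,\sigma^22^r)$ so that, for every $\varepsilon>0$,*
$$\sum_r\mathrm P(|S_{2^r}-G_r|>\varepsilon\ell_r)<\infty.$$

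**Proof:** Put $h_r=\lceil2\log_2r\rceil$, $q=2^{h_r}$ and $b=2^r/q$. The central limit theorem and the convergence of the variances imply convergence in quadratic Wasserstein distance. So there are independent, identically distributed pairs $(Z_i,N_i)$, $i\le q$, with $Z_i$ distributed as $S_b$, $N_i\sim N(0,\sigma^2b)$, and
$$\mathrm E(Z_i-N_i)^2=\eta_rb,\qquad\eta_r\to0.$$
Let $G_r=\sum N_i$. By (1) and results 3 and 4, we may realize $S_{2^r}=\sum Z_i+D_r$ with $\mathrm E(D_r\mid\sum Z_i)=0$. Then $\mathrm ED_r^2=2^r(v_{2^r}-v_b)$, and
$$\mathrm P(|D_r|>\varepsilon\ell_r)\le\frac1{\varepsilon^2\log r}\sum_{r-h_r<l\le r}(v_{2^l}-v_{2^{l-1}}).$$
A given $l$ occurs for $O(\log l)$ values of $r$, all at least $l$. These probabilities are therefore summable.

It remains to treat $\sum\Delta_i$, where $\Delta_i=Z_i-N_i$. Let $y_r=\frac\varepsilon8\sqrt{2^r/\log r}$, so that $q/\ell_r=8y_r/(\varepsilon b)$. Put $\Delta_i'=[\Delta_i]_{2y_r}-\mathrm E[\Delta_i]_{2y_r}$. Lemma 2.3 and the bound $(|N_1|-y)_+\le N_1^4/y^3$ give
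$$\frac1{\ell_r}\mathrm E\Big|\sum_i(\Delta_i-\Delta_i')\Big|\le\frac{2q}{\ell_r}\Big(\mathrm E(|S_b|-y_r)_++\mathrm E(|N_1|-y_r)_+\Big)\le C_\varepsilon\Big(\int_{y_r/2}^{y_r}g+\frac{\log r}{r^2}\Big).$$
Since $y_{r+1}/y_r\to\sqrt2$, the intervals $[y_r/2,y_r]$ have bounded overlap. The right-hand side is thus summable, and Markov's inequality applies.

Finally, $|\Delta_i'|\le4y_r$, so Bernstein's inequality gives, for large $r$,
$$\mathrm P\Big(\Big|\sum_i\Delta_i'\Big|>\varepsilon\ell_r\Big)\le2\exp\Big(-\frac{\varepsilon^2\log r}{2\eta_r+\varepsilon^2/3}\Big)\le2r^{-2}.$$
The coupling does not depend on $\varepsilon$, so the lemma follows. ∎

**Theorem 3.2.** *Under (N), the sequence $Y_n$ can be realized on a probability space carrying a standard Brownian motion $B$ such that*
$$S_n-\sigma B(n)=o\big(\sqrt{n\log\log n}\big)\qquad a.s.$$
*In particular,*
$$\limsup_{n\to\infty}\frac{\pm S_n}{\sqrt{2n\log\log n}}=\sigma\qquad a.s.$$

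**Proof:** We may assume $\sigma>0$.

*Step 1: choice of blocks.* For $j\ge1$ and $r\ge j+8$, put $m=2^{r-j}$, $K_j=6\sigma4^j+3$ and
$$u_r(j)=v_{2^r}-v_m+\sum_{r'<r}2^{-(r+r')/2}\mathrm{Cov}(T_{r'},T_r).$$
Define
$$\begin{aligned}e_r(j)={}&K_j16^ju_r(j)+2^j\,\mathrm P\big(|S_m-G_{r-j}|>4^{-j}\ell_r\big)\\&+2^j\,\mathrm P\Big(\max_{i\le m}|S_i|>3\sigma\sqrt{m\log r}\Big)+2^j\,\mathrm P\Big(\max_{t\le m}|B(t)|>3\sqrt{m\log r}\Big).\end{aligned}$$
For fixed $j$, each term is summable in $r$. For the first this follows from telescoping and Lemma 2.2, and for the second from Lemma 3.1. For the third, combine result 2, Lemma 3.1 and $\mathrm P(|G_{r-j}|>2\sigma\sqrt{m\log r})\le2r^{-2}$. The fourth is at most $2^{j+1}r^{-9/2}$.

Choose $R_1<R_2<\cdots$ with $R_j\ge j+8$ and $\sum_{r\ge R_j}e_r(j)\le2^{-j}$. Let $j(r)=j$ for $R_j\le r<R_{j+1}$. Then $j(r)\uparrow\infty$ and $\sum_re_r(j(r))<\infty$.

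For $r\ge R_1$, cut $(2^r,2^{r+1}]$ into $2^{j(r)}$ equal blocks, which we say have rank $r$. Write $V_J=\sum_{i\in J}Y_i$. Below, $j$ means $j(r)$ for the rank in question.

*Step 2: passage to independent blocks.* Let the $\xi_J$ be independent uniform variables on $(0,1)$, independent of $Y$, and put
$$Q_J=\big\lfloor4^j[V_J/\ell_r]_{3\sigma}+\xi_J\big\rfloor.\tag{6}$$
These integer variables are associated, and $Q_J$ takes at most $K_j$ values. Given $Y$, they are independent with means $4^j[V_J/\ell_r]_{3\sigma}$. By Lemma 2.1 a), if $J'$ has rank $r'$ and precedes $J$, then
$$\mathrm{Cov}(Q_{J'},Q_J)\le16^j2^{-(r+r')/2}\mathrm{Cov}(V_{J'},V_J).$$

Let
$$\beta_J=\frac12\sum_x\mathrm E\big|\mathrm P(Q_J=x\mid Q_{J'},J'<J)-\mathrm P(Q_J=x)\big|.$$
Each expectation equals $\mathrm{Cov}(I(Q_J=x),s_x)$ for some $\pm1$-valued function $s_x$ of the earlier variables. On the integer lattice, both $Q_J\pm I(Q_J=x)$ and $2\sum_{J'<J}Q_{J'}\pm s_x$ are nondecreasing. Lemma 2.1 a) gives
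$$\beta_J\le K_j\sum_{J'<J}\mathrm{Cov}(Q_{J'},Q_J).$$
The blocks of rank $r$ thus contribute at most $K_j16^ju_r(j)$, and $\sum_J\beta_J<\infty$.

Now proceed through the blocks in order. Using fresh randomness each time, couple the conditional law of $Q_J$ given its predecessors maximally with its unconditional law. This produces independent variables $Q_J^*$, distributed as the $Q_J$, with $\mathrm P(Q_J\ne Q_J^*)=\beta_J$.

*Step 3: the Brownian motion.* On another space take $B$, and let $G_J$ be the increment of $\sigma B$ over $J$. Adjoin variables $V_J^*$ so that the pairs $(V_J^*,G_J)$ are independent and distributed as in Lemma 3.1. Applying (6) to the $V_J^*$, with new uniform variables, gives a sequence with the same law as $(Q_J^*)$. Glue the two spaces along this sequence.

By the Borel–Cantelli lemma, almost surely all but finitely many blocks have the following properties:

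- $Q_J=Q_J^*$, and both $|V_J|$ and $|V_J^*|$ are at most $3\sigma\ell_r$;
- $|V_J^*-G_J|\le4^{-j}\ell_r$;
- within $J$, both $S$ and $\sigma B$ stay within $3\sigma2^{-j/2}\ell_r$ of their starting values.

The first property implies $|V_J-V_J^*|\le2\cdot4^{-j}\ell_r$. Hence, for large $r$,
$$\max_{2^r<n\le2^{r+1}}\big|S_n-S_{2^r}-\sigma(B(n)-B(2^r))\big|\le\big(3\cdot2^{-j}+6\sigma2^{-j/2}\big)\ell_r=o(\ell_r).$$
As $\ell_r$ grows geometrically, summing over the ranks proves the approximation. The last assertion follows from the law of the iterated logarithm for $B$. ∎

Strassen's functional law [20] transfers from $B$ to $S_n$ in the same way. We now prove the converse, in which no moment is assumed.

**Theorem 3.3.** *Let $Y_n$, $n\ge1$, be strictly stationary and associated. If $S_n=O(\sqrt{n\log\log n})$ almost surely, then (N) holds.*

**Proof:** Choose $K$ such that, with $A_n=K\sqrt{n\,\mathrm{LL}(n)}$,
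$$\mathrm P(|S_n|\le A_n\text{ for all }n)\ge0.9.\tag{7}$$
Throughout the proof $L$, $M$ and $N$ are dyadic.

*Step 1: first moments.* Fix $L,M$ and let $f(u)=\min((u-A_L)_+,M)$. For $N\ge L$, put
$$W_N=\sum_{i=1}^{N/L}f(S_{iL}-S_{(i-1)L}).$$
Both $W_N$ and $S_N-W_N$ are nondecreasing functions of $Y$. If $-\mu_N$ is a median of $S_N-W_N$, association gives
$$\mathrm P(|W_N-\mu_N|>x)\le2\,\mathrm P(|S_N|>x),\qquad x>0.\tag{8}$$
Thus $|W_N-\mu_N|\le A_N$ with probability at least $0.8$. Since $W_{2N}$ is the sum of two variables distributed as $W_N$, it follows that $|\mu_{2N}-2\mu_N|\le3A_{2N}$. Also $|\mu_L|\le A_L$, because $\mathrm P(W_L=0)\ge0.9$. Therefore
$$\frac{|\mu_N|}N\le3\sum_{i\ge0}\frac{A_{2^iL}}{2^iL}\le C\frac{A_L}L.$$
By (8), the bounded variables $(W_N-\mu_N)/N$ tend to 0 in probability, and so in mean. Hence $\mathrm Ef(S_L)\le CA_L$. Letting $M\to\infty$, and repeating the argument for $-Y$, we obtain
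$$\mathrm E|S_L|\le CA_L.\tag{9}$$
In particular, $Y_1$ is integrable and centered.

*Step 2: truncated variances.* Let $Y_i^M=[Y_i]_M-\mathrm E[Y_i]_M$, and use the superscript $M$ for the quantities built from this associated sequence. Lemma 2.1 b) gives $S_N^{M_0}\preceq S_N^M\preceq S_N$ for $M_0\le M$.

Take $N=4L^2M^2$, and let $\Sigma$ be a sum of $N/L$ independent copies of $S_L^M$. Each copy is bounded by $\sqrt N$. If $v=v_L^M\ge1$, then $\mathrm E\Sigma^2=Nv$ and $\mathrm E\Sigma^4\le4(Nv)^2$, so Hölder's inequality gives $\mathrm E|\Sigma|\ge\frac12\sqrt{Nv}$. Since $\Sigma\preceq S_N$, (9) yields
$$v_L^M\le C\,\mathrm{LL}(LM).\tag{10}$$
The case $L=1$ gives $\mathrm P(|Y_1|>M)\le C\,\mathrm{LL}(M)/M^2$, and hence
$$\mathrm E(|Y_1|-M)_+\le C\,\mathrm{LL}(M)/M.\tag{11}$$

*Step 3: conclusion.* If $\sup_{L,M}v_L^M<\infty$, letting $M\to\infty$ proves (N). Suppose the supremum is infinite. Put $x=4K$ and fix $L_0,M_0$ with $v_{L_0}^{M_0}\ge100x^2$.

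Let $R$ be large, $M=2^{2R+2}$ and $R\le r\le2R$. Let $\Sigma_r$ be a sum of $2^r/L_0$ independent copies of $S_{L_0}^{M_0}$. Then $\Sigma_r\preceq T_r^M$, and result 5 gives $\mathrm P(\Sigma_r>3x\ell_r)\ge r^{-1/20}$. Hence
$$\mathrm E(T_r^M-2x\ell_r)_+\ge x\ell_r\,r^{-1/20}.$$
By (10), $\mathrm E(T_r^M)^2\le C\ell_r^2$. The Cauchy–Schwarz inequality now gives $\mathrm P(T_r^M>2x\ell_r)\ge cR^{-1/10}$.

Let $\chi(u)=\min((u/x-1)_+,1)$ and $\Xi=\sum_{r=R}^{2R}\chi(T_r^M/\ell_r)$. Then $\mathrm E\Xi\ge cR^{9/10}$, while Lemmas 2.1 a) and 2.2, together with (10), give $\mathrm{Var}\,\Xi\le CR$. So, with probability tending to 1, some $r\in[R,2R]$ has $T_r^M>4K\ell_r$.

By (11), $\mathrm E\sum_{r=R}^{2R}|T_r-T_r^M|\le C\log R=o(\ell_R)$. Thus, with probability tending to 1, some $r\in[R,2R]$ has $T_r>3K\ell_r$. This contradicts (7), since $A_{2^r}+A_{2^{r+1}}\le3K\ell_r$. ∎

## 4. The uniform law of the iterated logarithm for $\widehat F_{k,n}$

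Theorem 3.2 handles finitely many monotone functions at a time. The next lemma reduces the supremum to that case.

**Lemma 4.1.** *Suppose (S) and (P) hold. There are $\tau,c,C>0$ with the following property. Let $k\ge0$, let $n\ge C$ be dyadic, and let $1\le\lambda\le\log n$. Outside an event of probability at most $Ce^{-c\lambda^2}+Cn^{-c}$,*
$$\|H_N\|\le\max_{s,t}|H_N(\psi_{m_0,s}\otimes\psi_{m_0,t})|+C\sqrt n\,\big(\lambda2^{-\tau m_0}+1\big)$$
*for all $N\le n$ and all integers $m_0$ with $-1\le m_0\le\frac12\log_2n$.*

**Proof:** Decreasing $a$ if necessary, assume $a\le3$. Put
$$\varepsilon=\frac{a-2}4,\qquad\tau=\min\Big(\tau_0,\frac\varepsilon{28}\Big),\qquad m=\lceil\tfrac12\log_2n\rceil,\qquad y=n^{1/2-7\tau}.$$
Choose a dyadic $b\in(\frac12n^{1-\varepsilon},n^{1-\varepsilon}]$. Dyadic intervals are those obtained from $[1,n]$ by repeated halving.

We have $y\ge b^{1/2+\varepsilon/4}$. Apply Lemma 2.6 with $\varepsilon/4$ and sum over the dyadic intervals of length at most $b$. This shows that
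$$\|H_I\|\le y\quad\text{for all dyadic intervals $I$ with }|I|\le b,\tag{12}$$
except with probability at most $Cnb^{3-a+\varepsilon/4}y^{-4}\le Cn^{-\varepsilon}$.

Next let $J$ be a dyadic interval of length $n2^{-l}\ge b$, let $i,j\le m$, and put $q=l+i+j$. Apply Lemma 2.5 with
$$x=\lambda\sqrt n\,2^{-\tau q},\qquad w=C_12^{l-4\tau q},\qquad z=C_1\lambda^{-1}\sqrt n\,2^{-3\tau q}.$$
For large $n$ we have $2^q\le n^2$, so $x\ge n^{1/2-2\tau}$ and $z\ge4y$. The exceptional probabilities, summed over all $J,i,j$, are at most
$$C\sum_{l,i,j\ge0}2^q\exp\big(-c\lambda^22^{2\tau q}\big)+C(\log n)^3n^{1+4\tau}b^{1-a}\le Ce^{-c\lambda^2}+Cn^{-\varepsilon}.$$

Under (12) the truncation at $z$ has no effect. Every interval $[1,N]$ is a disjoint union of dyadic intervals of distinct lengths. So, outside the exceptional events,
$$\max_{f\in\mathcal F_{ij}}|H_N(f)|\le C\lambda\sqrt n\,2^{-\tau(i+j)}+4y\log_2n.$$
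Insert this in (4), and note that $y\log^3n+n2^{-m}\le C\sqrt n$. ∎

Define
$$\sigma_k^2(s,t)=\lim_{n\to\infty}\frac1n\mathrm{Var}\Big(\sum_{i=1}^nI(X_i\le s,\,X_{i+k}\le t)\Big),\qquad\sigma_k=\sup_{s,t}\sigma_k(s,t).$$
By association the limit is increasing, and $\sigma_k\ge\frac12$. Lemma 2.1 a) gives $\sigma_k^2\le8\sum_{n\ge0}\varphi_n^*$, which is finite under (P) by Lemma 2.4.

**Theorem 4.2.** *Suppose (S) and (P) hold, and fix $k\ge0$. Then*
$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\ \sup_{s,t\in\mathbb R}\big|\widehat F_{k,n}(s,t)-F_k(s,t)\big|=\sigma_k\qquad a.s.$$
*In particular,*
$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\ \sup_{s\in\mathbb R}\big|\widehat F_n(s)-F(s)\big|=\sup_{s\in\mathbb R}\sqrt{\Gamma(s,s)}\qquad a.s.,$$
*and $\sup_{s,t}|\widehat\varphi_{k,n}(s,t)-\varphi_k(s,t)|=O\big(\sqrt{\log\log n/n}\big)$ almost surely.*

**Proof:** The first supremum equals $\|H_{n-k}\|/(n-k)$. For each $(s,t)$, the centered indicators satisfy (N). Applying Theorem 3.2 at a sequence of points along which $\sigma_k(s,t)\to\sigma_k$ gives the lower bound.

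For the upper bound, fix $m_0\ge0$. There are finitely many functions $f=\psi_{m_0,s}\otimes\psi_{m_0,t}$, and each is nonincreasing. Each is also an average of indicators of quadrants, so Minkowski's inequality gives $\mathrm EH_N(f)^2\le N\sigma_k^2$. Theorem 3.2 therefore applies to $H_N(f)$, with a constant at most $\sigma_k$.

Now use Lemma 4.1 with $n=2^r$ and $\lambda=K\sqrt{\log r}$, where $cK^2\ge2$. The exceptional probabilities are summable in $r$. Considering $2^{r-1}<N\le2^r$, we get
$$\limsup_{N\to\infty}\frac{\|H_N\|}{\sqrt{2N\log\log N}}\le\sigma_k+C2^{-\tau m_0}\qquad a.s.$$
Let $m_0\to\infty$. The second assertion is the case $k=0$. The third follows from
$$\sup|\widehat\varphi_{k,n}-\varphi_k|\le\sup|\widehat F_{k,n}-F_k|+2\sup|\widehat F_n-F|.\tag{13}$$
∎

The restriction $a>2$ is sharp, even for variables with a bounded density.

**Theorem 4.3.** *There is a strictly stationary associated sequence, uniformly distributed on $(-1,1)$, with $\mathrm{Cov}(X_1,X_{n+1})=O(n^{-2})$ and*
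$$\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\,\big|\widehat F_n(0)-F(0)\big|=\infty\qquad a.s.$$
*For this sequence the rate of Theorem 4.2 fails for every $\widehat F_{k,n}$.*

**Proof:** For $j\ge0$, let $(\epsilon_{j,i})_{i\ge1}$ be independent, stationary, symmetric Markov chains on $\{-1,1\}$, with $\mathrm E\epsilon_{j,1}\epsilon_{j,n+1}=\exp(-n4^{-j})$. Each transition can be generated by a nondecreasing function of the current state and an independent uniform variable. The whole array $\epsilon$ is therefore associated.

Let the $R_i$ be independent uniform variables on $(0,1)$, independent of $\epsilon$, and put
$$X_i=\epsilon_{j,i}R_i\qquad\text{when }2^{-j-1}<R_i\le2^{-j}.$$
This sequence is stationary and uniform on $(-1,1)$. Given $\epsilon$, the $X_i$ are independent, and the conditional mean of any nondecreasing function of them is nondecreasing in $\epsilon$. The conditional covariance formula shows that they are associated.

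For $n\ge1$,
$$\mathrm{Cov}(X_1,X_{n+1})\le\sum_{j\ge0}16^{-j}e^{-n4^{-j}}\le Cn^{-2},\qquad\varphi_n(0,0)=\frac1{16}\sum_{j\ge0}4^{-j}e^{-n4^{-j}}\ge\frac cn.$$
Thus $I(X_i\le0)-\frac12$ violates (N). By Theorem 3.3, the upper limit is infinite with positive probability.

Since $\varphi_n(0,0)\to0$, Lemma 2.1 a) applied to cylinder events shows that this binary sequence is mixing, and hence ergodic. The event in question is shift invariant, so it has probability 1. Letting $t\to\infty$ in $\widehat F_{k,n}(0,t)$ gives the last assertion. ∎

## 5. Uniform strong rates for $\widehat\Gamma_n$

The constants in Lemmas 2.6 and 4.1 do not depend on the lag, so the errors can be added over a growing number of lags.

**Theorem 5.1.** *Suppose (S) holds.*

*a) Under (G), if $a_n=\lceil A\log n\rceil$ with $A$ sufficiently large, then*
$$\sup_{s,t\in\mathbb R}\big|\widehat\Gamma_n(s,t)-\Gamma(s,t)\big|=O\Big(\log n\,\sqrt{\frac{\log\log n}n}\Big)\qquad a.s.$$

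*b) Under (P), if $a_n=\lfloor n^{1/a}\rfloor$, then for every $\gamma<\frac12-\frac1a$,*
$$\sup_{s,t\in\mathbb R}\big|\widehat\Gamma_n(s,t)-\Gamma(s,t)\big|=O(n^{-\gamma})\qquad a.s.$$

**Proof:** Let $M_{k,r}=\max_{N\le2^r}\|H_N\|$, computed at lag $k$. For large $r$ and $2^{r-1}<n\le2^r$, inequality (13) gives
$$\sup|\widehat\Gamma_n-\Gamma|\le C2^{-r}\sum_{k=1}^{a_{2^r}}(M_{k,r}+M_{0,r})+2\sum_{k>a_n}\varphi_k^*.\tag{14}$$

Under (G), use Lemma 4.1 with $m_0=-1$ and $\lambda=K\sqrt{\log r}$, where $cK^2\ge3$. A union bound over the $O(r)$ lags and the Borel–Cantelli lemma give $\max_{0\le k\le a_{2^r}}M_{k,r}=O(\ell_r)$ almost surely. By Lemma 2.4 a), the last term of (14) is $O(n^{-1/2})$ when $A$ is large. This proves a).

Under (P), fix a small $\varepsilon>0$. Integrating the bound of Lemma 2.6, with $\min(a,3)$ in place of $a$, gives $\mathrm E\|H_J\|^2\le C|J|^{1+2\varepsilon}$ when $|J|$ is dyadic. Decomposing $[1,N]$ into dyadic intervals, we obtain
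$$\mathrm EM_{k,r}\le C\sum_{l=0}^r\big(2^{r-l}\,2^{l(1+2\varepsilon)}\big)^{1/2}\le C2^{r(1/2+\varepsilon)}.$$
By Markov's inequality and the Borel–Cantelli lemma, the first term on the right of (14) is almost surely $O(n^{1/a-1/2+2\varepsilon})$. By Lemma 2.4 a), the second is $O(n^{(1-\alpha)/a})$ for every $\alpha\in(1,a/2)$. Taking $\varepsilon$ small and $\alpha$ close to $a/2$ proves b). ∎
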